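\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\xs}{x^\star}

\title{Accelerated Splitting Methods for\\ Monotone Operators Dominated by a Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inclusion $0\in\nabla f(x)+N(x)+B(x)$, where $f\in\mathcal C^2$ is strongly convex with condition number $\kappa$, the nonlinear monotone operator $N\in\mathcal C^1$ is evaluated explicitly, and the maximal monotone operator $B$ is given by its resolvent. Bounds based on Lipschitz constants lose all acceleration when $N$ is as large as $\nabla f$. We show that acceleration survives if, at every point, the Jacobian of $N$ has norm at most a known constant $\tau$ in the metric of the Hessian of $f$ at that point. Relative accuracy $\epsilon$ then costs $\mathcal O((1+\tau)\sqrt\kappa\ln(\kappa/\epsilon))$ gradients and resolvents, and only $\mathcal O((1+\tau)\ln(\kappa/\epsilon))$ evaluations of $N$. For $\kappa\ge2$, $\tau\ge1$ and $\epsilon\le1/(2\kappa)$, both the total count and the count for $N$ have optimal order among dimension-free bounds, even for randomized methods. The result extends to metrics that mix the Hessian with the identity. The main tool is a three-point inequality that turns a pointwise Jacobian bound into a global Bregman estimate for every convex $\mathcal C^2$ mirror function. With an over-relaxed discretization of the variable and operator splitting flow, it extends the pointwise criterion of relative smoothness from gradients to nonlinear monotone operators.
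\end{abstract}

\noindent\textbf{Keywords.} First-order methods, Acceleration, Monotone inclusions, Lyapunov function, Mirror descent, Relative smoothness, Oracle complexity

\smallskip
\noindent\textbf{MSC codes.} 47H05, 65K15, 90C25, 90C47, 90C60

\tableofcontents

\section{Introduction}

Nesterov's method minimizes a smooth strongly convex function in a number of steps proportional to the square root of the condition number~\cite{Nesterov}. Saddle-point problems, games and nonlinear transport models also contain a part that is not a gradient. How large can this part be before acceleration is lost?

Let $V$ be a real Hilbert space, identified with its dual. Consider
\begin{equation}\label{eq:problem}
0\in\nabla f(x)+N(x)+B(x),
\end{equation}
where $f\in\mathcal C^2$ satisfies $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$, the operator $N\in\mathcal C^1$ is monotone, and $B$ is maximal monotone. There is a unique solution $\xs$. Put $\kappa=L/\mu$.

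The variable and operator splitting (VOS) framework of Chen, Luo, and Wei~\cite{CLW} evaluates the gradient and the monotone part at different variables. If the whole monotone part is treated implicitly, the iteration count is of order $\sqrt\kappa$, up to the logarithm of the accuracy. If $N$ is evaluated explicitly and has Lipschitz constant $L_N$, the known order is
\begin{equation}\label{eq:known}
\sqrt\kappa+L_N/\mu;
\end{equation}
see~\cite{CLO,CLW,LRY}. This cannot be improved in terms of $L_N$. It gives the accelerated order only for $L_N=\mathcal O(\sqrt{\mu L})$.

A Lipschitz constant does not record whether $N$ is large in the places and directions where $f$ is strongly curved. We use a hypothesis that does. Write $\|u\|_P^2=\ip{Pu,u}$, and assume that for some $\lambda,\tau\ge0$,
\begin{equation}\label{eq:hyp}
|\ip{N'(x)u,v}|\le\|u\|_{P(x)}\|v\|_{P(x)},
\qquad P(x):=\lambda I+\tau\nabla^2f(x),
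\qquad\forall\,x,u,v\in V.
\end{equation}
The case $\tau=0$ is Lipschitz continuity. For $\lambda=0$ and $\tau=1$, the constant $L_N$ can equal $L$, and \eqref{eq:known} is then of order $\kappa$. We prove that the right order for this class is $\sqrt\kappa$.

\subsection{Main idea}

We use a part $\phi$ of $f$ as a mirror function for $N$, and accelerate the remainder $F=f-\phi$ by variable splitting. This leads to the mirror VOS flow
\begin{equation}\label{eq:flow}
\left\{
\begin{aligned}
x'&=y-x,\\
(\nabla\phi(y))'&\in-\bigl(\nabla F(x)+\nabla\phi(y)+N(y)+B(y)\bigr).
\end{aligned}
\right.
\end{equation}
The flow is exponentially stable for every monotone $N$. An explicit discretization of $N$ meets two difficulties.

First, \eqref{eq:hyp} compares derivatives at a single point, while the discretization error involves three points. The Hessian can change by a factor $\kappa$ between them. We overcome this by integrating over the triangle that the points span. The result is a bound by Bregman divergences with an absolute constant.

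Second, this bound contains the divergence of two successive iterates in both orders, and the usual extragradient estimates dissipate only one of them. The other order cannot be removed from the bound (Proposition~\ref{pro:counter}). We recover it by advancing the state only halfway toward each implicit step. In the simplest case the scheme is
\begin{equation}\label{eq:32}
\nabla\phi(y_{k+1})=\nabla\phi(y_k)-\frac\alpha2\bigl(3N(y_k)-2N(y_{k-1})\bigr).
\end{equation}
Thus the weights $(2,-1)$ of accelerated over-relaxation (AOR) in~\cite{CLW} become $(3,-2)$.

\subsection{Main results}

Let $D_\phi$ be the Bregman divergence of $\phi$, and put $S_\phi(x,y)=D_\phi(x,y)+D_\phi(y,x)$. Suppose that $\phi\in\mathcal C^2$ is convex, that $N\in\mathcal C^1$ is monotone, and that $N'(x)$ has norm at most $\beta$ in the metric $\nabla^2\phi(x)$ at every $x$. Theorem~\ref{thm:three} states that
$$
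\ip{N(y)-N(x),y-u}\le52\beta\bigl(S_\phi(x,y)+D_\phi(u,y)\bigr)
\qquad\forall\,x,y,u.
$$
No self-concordance or other stability of the Hessian is assumed. Whenever the mirror steps are solvable, Theorems~\ref{thm:linear} and~\ref{thm:ergodic} deduce a linear rate for \eqref{eq:flow} and an $\mathcal O(1/k)$ rate for merely monotone problems. Both use the step size $1/(200\beta)$ and one evaluation of $N$ per step.

For \eqref{eq:problem}, we also count the work inside the mirror steps. Define
\begin{equation}\label{eq:Q}
\beta_0=\frac{\lambda+\tau\mu}{\mu},\qquad
\beta_1=\frac{\lambda+\tau L}{\mu},\qquad
Q=\sqrt\kappa+\sqrt{\beta_0\beta_1}.
\end{equation}
Given a starting point $y_0$, we call $y$ an \emph{$\epsilon$-solution} if $\|y-\xs\|\le\epsilon\|y_0-\xs\|$.

\begin{theorem}[Complexity under Hessian domination]\label{thm:main}
Consider the problems \eqref{eq:problem} that satisfy \eqref{eq:hyp}, with $\mu,L,\lambda,\tau$ known. Let $0<\epsilon\le1/2$.
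\begin{enumerate}
\item[(i)] A deterministic method finds an $\epsilon$-solution with
$$
\mathcal O\Bigl((1+\beta_0)\ln\frac\kappa\epsilon\Bigr)\ \text{evaluations of }N,
\qquad
\mathcal O\Bigl(Q\ln\frac\kappa\epsilon\Bigr)\ \text{gradients of $f$ and resolvents of }B.
$$
The implied constants are absolute.
\item[(ii)] Let $\kappa\ge2$. Suppose that a randomized method finds an $\epsilon$-solution with probability at least $1/2$ for every such problem with $B=0$, in every finite dimension. In the worst case it makes at least $\frac Q4\ln\frac1{2\epsilon}-1$ evaluations of $\nabla f$ and $N$ together. In the worst case it also makes at least $\beta_0\ln\frac1{2\epsilon}-1$ evaluations of $N$, even if $f$ is known.
\end{enumerate}
\end{theorem}

For $\kappa\ge2$ and $\epsilon\le1/(2\kappa)$, the two logarithms differ by a factor of at most three. In this range the total count has optimal order, and so has the count for $N$ if $\beta_0\ge1$. The term $L_N/\mu$ in \eqref{eq:known} can be as large as $\beta_1$. It is replaced by $\sqrt{\beta_0\beta_1}$ in the total count and by $\beta_0$ in the count for $N$.

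\subsection{Applications and scope}

Section~\ref{sec:examples} treats four settings.
\begin{enumerate}
\item \emph{Gradient and skew-symmetric operators.} Let the Jacobians of $\nabla f+K$, with $K$ linear and skew-symmetric, have numerical ranges in a compact convex set that is symmetric about the real axis. For $\kappa\ge8$ and high accuracy, we find the order of the complexity for every such set. Nonlinear problems are no harder than linear ones, up to an absolute factor.
\item \emph{Saddle-point problems with nonlinear coupling.} If the Hessian of the coupling is dominated by that of the separable part, the number of coupling gradients depends on $\kappa$ only through a logarithm.
\item \emph{Nonlinear diffusion with a nonpotential flux.} Condition \eqref{eq:hyp} can be checked element by element.
\item \emph{Entropy geometry.} A weighted row and column bound on $N'$ gives an $\mathcal O(1/k)$ rate on the simplex, even if $N$ is singular at the boundary.
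\end{enumerate}
The absolute constants in the proofs are large, and we make no claim about practical speed. We also do not claim that the number of gradients alone is optimal.

\subsection{Relation to existing approaches}

\emph{Accelerated splitting.} Chen, Lan, and Ouyang~\cite{CLO} accelerate the gradient part of a variational inequality, and Lan and Ouyang~\cite{LO} separate the two oracle counts. Linear skew-symmetric parts are treated in~\cite{CW,CLW}. Lee, Ryu, and Yun~\cite{LRY} obtain the tight order \eqref{eq:known} for decomposed strongly monotone operators. Podlipnova et al.~\cite{Pod} find optimal counts for saddle-point problems with nonlinear coupling. These bounds are stated in terms of global Lipschitz constants. For linear systems, preconditioning by the symmetric part goes back to Concus and Golub~\cite{CG} and Widlund~\cite{Widlund}. With inner conjugate gradient solves, their approach gives the order $(1+\tau)\sqrt\kappa$ for $\lambda=0$, up to logarithms. It relies on a constant metric. Spectral conditions for nonlinear games give local acceleration in~\cite{Azizian}.

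\emph{Non-Euclidean regularity.} A pointwise condition is known to suffice in two extreme cases. For gradients it is relative smoothness~\cite{BBT,LFN}. For linear skew-symmetric operators it is Sherman's second-order criterion for area convexity~\cite{Sherman}, which is the closest precursor of Theorem~\ref{thm:three}. For general monotone operators, mirror-prox~\cite{Nemirovski} has been analyzed under conditions on pairs or triples of points: Bregman continuity~\cite{ABM}, relative Lipschitzness~\cite{CST}, and its relaxed form~\cite{JT}. On open sets the last two imply the pointwise condition, and we show that the converse fails.

\emph{Algorithmic tools.} The flow \eqref{eq:flow} adds monotone terms to the mirror flow in~\cite[Section~5.3]{CLW}. Reusing the last operator value is due to Popov~\cite{Popov}. Extrapolation steps longer than the update appear in~\cite{Sherman,MOP,HIMM}; here they serve to control the reversed divergence. We use a relative error test in the spirit of~\cite{SS}. As in~\cite{KG}, an inner method that makes the residual small avoids an extra logarithm. Ours follows the recursive regularization of~\cite{AZ,LOZ}. The lower bound combines a tridiagonal example~\cite{Nesterov} with a random rotation, as in~\cite{Chewi,DEM}.

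Section~\ref{sec:bounds} proves the three-point inequality. Section~\ref{sec:vos} analyzes the scheme, and Section~\ref{sec:complexity} proves Theorem~\ref{thm:main}.

\section{Bounds on dominated operators}\label{sec:bounds}

Let $U\subseteq V$ be convex. Let $\phi\in\mathcal C^2$ and $N\in\mathcal C^1$ on an open set containing $U$, and assume that $\nabla^2\phi\succeq0$ on $U$.

\subsection{Bregman divergence and domination}

For a differentiable function $g$, put
$$
D_g(y,x)=g(y)-g(x)-\ip{\nabla g(x),y-x},\qquad
S_g(x,y)=\ip{\nabla g(x)-\nabla g(y),x-y}.
$$
Then $S_g(x,y)=D_g(x,y)+D_g(y,x)$. Adding an affine function to $g$ changes neither quantity. We also use the three-point identity
\begin{equation}\label{eq:identity}
\ip{\nabla g(y)-\nabla g(x),z-y}=D_g(z,x)-D_g(y,x)-D_g(z,y).
\end{equation}

Write $\|u\|_x^2=\ip{\nabla^2\phi(x)u,u}$. For $\beta>0$, we say that $N$ is \emph{$\beta$-dominated by $\phi$} on $U$ if
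\begin{equation}\label{eq:dom}
|\ip{N'(x)u,v}|\le\beta\|u\|_x\|v\|_x\qquad\forall\,x\in U,\quad u,v\in V.
\end{equation}
Replacing $(u,v)$ by $(\pm tu,v/t)$ shows that this is equivalent to
\begin{equation}\label{eq:dom2}
2\ip{N'(x)u,v}\le\beta\bigl(\|u\|_x^2+\|v\|_x^2\bigr)\qquad\forall\,x\in U,\quad u,v\in V.
\end{equation}
The latter condition is linear in the pair $(N,\phi)$. If $N=\nabla g$ with $g$ convex, it reads $\nabla^2g\preceq\beta\nabla^2\phi$.

\subsection{A three-point inequality}

\begin{theorem}[Three-point inequality]\label{thm:three}
Suppose that $N$ is monotone and $\beta$-dominated by $\phi$ on $U$. Then, for all $x,y,u\in U$,
\begin{equation}\label{eq:three}
\ip{N(y)-N(x),y-u}\le52\beta\bigl(S_\phi(x,y)+D_\phi(u,y)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Divide $N$ by $\beta$, subtract $N(y)$, and translate. We may thus assume that $\beta=1$, $y=0$ and $N(0)=0$. The function $\psi=D_\phi(\cdot,0)$ is convex and nonnegative on $U$. It has the same Hessian as $\phi$, and $\psi(0)=0$, $\nabla\psi(0)=0$. Set
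$$
X=\ip{N(x),u},\qquad S=\ip{\nabla\psi(x),x}\ge\psi(x),\qquad \Psi=\psi(x)+\psi(u).
$$
We must show that $X\le52(S+\psi(u))$.

For $m\in U$, let $q(m)=\ip{N(m),m}=\int_0^1\ip{N'(rm)m,m}\dd r$. Monotonicity and \eqref{eq:dom} give
\begin{equation}\label{eq:q}
0\le q(m)\le\ip{\nabla\psi(m),m}.
\end{equation}
Let $m=sx+tu$, where $(s,t)$ ranges over $T=\{s,t\ge0,\ s+t\le1\}$. We regard $q(m)$ and $\psi(m)$ as functions of $(s,t)$. Expanding $\ip{N(m)-N(x),m-x}\ge0$ gives
$$
tX\le(1-s)q(x)+q(m)-\ip{N(m),x}.
$$
Since $\partial_sq=\ip{N(m),x}+\ip{N'(m)x,m}$, it follows from \eqref{eq:dom2} and \eqref{eq:q} that
\begin{equation}\label{eq:pointwise}
tX\le(1-s)S+q-\partial_sq+\tfrac12\|x\|_m^2+\tfrac12\|m\|_m^2.
\end{equation}
We integrate this inequality against $\chi=s(1-s-t)$. Direct calculation gives
$$
\int_T\chi\,t=\frac1{120},\qquad\int_T\chi\,(1-s)=\frac3{120}.
$$
For two of the remaining terms we use the coordinates $s=r\theta$, $t=r(1-\theta)$, so that $\dd s\dd t=r\dd r\dd\theta$. Put $g_\theta(r)=\psi\bigl(r(\theta x+(1-\theta)u)\bigr)$. This function is convex and nondecreasing on $[0,1]$, and
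\begin{equation}\label{eq:ray}
\int_0^1g_\theta'\dd r=\int_0^1(1-r)g_\theta''\dd r=g_\theta(1)\le\theta\psi(x)+(1-\theta)\psi(u).
\end{equation}

\emph{The terms with $q$.} The weight $\chi$ vanishes at $s=0$ and $s=1-t$. Moreover,
$$
\chi+\partial_s\chi=s(1-r)+(1-r)-s\le1-r,
$$
and $0\le q\le rg_\theta'(r)$ by \eqref{eq:q}. Integrating by parts in $s$ and using $r^2(1-r)\le4/27$, we get
$$
\int_T\chi\,(q-\partial_sq)=\int_T(\chi+\partial_s\chi)\,q
\le\int_0^1\!\!\int_0^1r^2(1-r)g_\theta'\dd r\dd\theta\le\frac2{27}\Psi.
$$

\emph{The term $\|x\|_m^2=\partial_s^2\psi$.} Two integrations by parts give
\begin{align*}
\int_0^{1-t}\chi\,\partial_s^2\psi\dd s
&=(1-t)\bigl[\psi(tu)+\psi((1-t)x+tu)\bigr]-2\int_0^{1-t}\psi\dd s\\
&\le(1-t)^2\psi(x)+2t(1-t)\psi(u).
\end{align*}
Hence $\int_T\chi\|x\|_m^2\le\Psi/3$.

\emph{The term $\|m\|_m^2=r^2g_\theta''(r)$.} Since $\chi=\theta r(1-r)$, the bound \eqref{eq:ray} gives
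$$
\int_T\chi\|m\|_m^2=\int_0^1\theta\int_0^1r^4(1-r)g_\theta''\dd r\dd\theta
\le\frac13\psi(x)+\frac16\psi(u)\le\frac13\Psi.
$$

Inserting the three estimates in \eqref{eq:pointwise} yields
$$
X\le3S+120\Bigl(\frac2{27}+\frac13\Bigr)\Psi\le3S+49\Psi\le52S+49\psi(u).
$$
This proves \eqref{eq:three}.
\end{proof}

\subsection{Comparison with relative Lipschitzness}

Relaxed relative Lipschitzness~\cite{JT} asks for a constant $C$ such that
\begin{equation}\label{eq:RRL}
\ip{N(y)-N(x),y-u}\le C\bigl(D_\phi(y,x)+D_\phi(u,y)+D_\phi(u,x)\bigr)
\qquad\forall\,x,y,u\in U.
\end{equation}
Relative Lipschitzness~\cite{CST} is the same condition without the last divergence.

If $U$ is open, each of \eqref{eq:three} and \eqref{eq:RRL} implies domination, with an absolute loss in the constant. Indeed, take $x=y+\varepsilon a$ and $u=y+\varepsilon b$, divide by $\varepsilon^2$, and let $\varepsilon\to0$ to obtain \eqref{eq:dom2}. Thus \eqref{eq:three} characterizes dominated monotone operators on open convex sets. Condition \eqref{eq:RRL} does not.

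\begin{proposition}\label{pro:counter}
On $U=\R\times(0,\infty)$, let
$$
\phi(s,t)=\tfrac12s^2-\ln t,\qquad N(s,t)=(s+\ln t,\,-1/t).
$$
Then $N$ is monotone and $2$-dominated by $\phi$, but \eqref{eq:RRL} fails for every $C$.
\end{proposition}

\begin{proof}
We have $(\nabla^2\phi)^{-1/2}N'(\nabla^2\phi)^{-1/2}=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. This matrix has a positive definite symmetric part and norm less than $2$. For $r>0$, take $x=(0,1)$, $y=(0,e^{-r^2})$ and $u=(r,e^{-r^2})$. The left-hand side of \eqref{eq:RRL} equals $r^3$. The three divergences are at most $r^2$, $r^2/2$ and $3r^2/2$. Let $r\to\infty$.
\end{proof}

So the reversed divergence $D_\phi(x,y)$ is essential in \eqref{eq:three}, and the discretization has to control it.

\section{Variable and operator splitting}\label{sec:vos}

We keep the setting of Section~\ref{sec:bounds} and consider
\begin{equation}\label{eq:general}
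0\in\nabla F(x)+\nu\nabla\phi(x)+N(x)+B(x),\qquad\nu\in\{0,1\}.
\end{equation}
The following assumptions hold throughout this section.
\begin{itemize}
\item The function $F\in\mathcal C^1(V)$ is convex.
\item The operator $N$ is monotone and $\beta$-dominated by $\phi$ on $U$.
\item The set-valued operator $B$ is monotone, and its domain lies in $U$.
\item We have $\nabla^2\phi\succeq\mu I$ on $U$ for some $\mu\ge0$.
\end{itemize}
The constant $\mu$ enters only the tolerance for inexact steps, and $\mu=0$ is allowed.

\subsection{Flow and discretization}

Let $\nu=1$, and let $\xs$ solve \eqref{eq:general}. The energy
$$
E(x,y)=D_F(x,\xs)+D_\phi(\xs,y)
$$
has the strong Lyapunov property of~\cite{CLW}. Along a smooth solution of \eqref{eq:flow}, the cross terms cancel and monotonicity gives
$$
-\frac{\dd}{\dd t}E(x,y)\ge S_F(x,\xs)+S_\phi(y,\xs)\ge E(x,y).
$$
This calculation motivates the scheme and is not used in the proofs.

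Fix $0<\alpha\le1/(200\beta)$ and put $\omega=1+\alpha\nu$. Choose $y_0\in U$, and set $v_0=y_0$ and $\xi_0=\nabla\phi(y_0)$. The \emph{relaxed AOR-VOS scheme} first finds $x_{k+1}$, $y_{k+1}$, $b_{k+1}\in B(y_{k+1})$ and a residual $e_{k+1}$ such that
\begin{subequations}\label{eq:scheme}
\begin{align}
x_{k+1}-v_k&=\alpha(y_{k+1}-x_{k+1}),\label{eq:sx}\\
\nabla\phi(y_{k+1})-\xi_k&=-\alpha\bigl(\nabla F(x_{k+1})+\nu\nabla\phi(y_{k+1})+N(y_k)+b_{k+1}\bigr)+e_{k+1},\label{eq:sy}\\
\|e_{k+1}\|&\le\frac\mu{25}\|y_{k+1}-y_k\|.\label{eq:se}
\end{align}
It then corrects the explicit term and moves the state halfway:
\begin{align}
\delta_{k+1}&=\frac1\omega\bigl(\alpha(N(y_{k+1})-N(y_k))+e_{k+1}\bigr),\label{eq:sd}\\
v_{k+1}&=\tfrac12(v_k+x_{k+1}),\qquad
\xi_{k+1}=\tfrac12\bigl(\xi_k+\nabla\phi(y_{k+1})-\delta_{k+1}\bigr).\label{eq:sr}
\end{align}
\end{subequations}
Each step needs one new value of $N$. In this section we assume that the steps exist. Section~\ref{sec:complexity} computes them for \eqref{eq:problem}. If $F$, $\nu$, $B$ and the residuals vanish, eliminating $\xi_k$ gives \eqref{eq:32} for $k\ge1$.

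\subsection{Modified Bregman distances}

Put
$$
c=\frac3{10},\qquad p_k=\nabla\phi(y_k),\qquad S_k=S_\phi(y_k,y_{k-1}).
$$
By \eqref{eq:se} and Young's inequality, $\ip{e_k,y_k-u}\le\frac1{25}(S_k+D_\phi(u,y_k))$ for $u\in U$. Since $52/200+1/25=c$, Theorem~\ref{thm:three} gives
\begin{equation}\label{eq:delta}
\omega\ip{\delta_k,y_k-u}\le c\bigl(S_k+D_\phi(u,y_k)\bigr)\qquad\forall\,u\in U,\quad k\ge1.
\end{equation}
This is the only place where domination is used.

Define $W_0=D_\phi(\cdot,y_0)$ and, for $k\ge1$,
\begin{equation}\label{eq:W}
\widetilde W_k(u)=D_\phi(u,y_k)+\ip{\delta_k,u-y_k}+\frac c\omega S_k,
\qquad W_k=\tfrac12\bigl(W_{k-1}+\widetilde W_k\bigr).
\end{equation}
By \eqref{eq:delta} and induction,
\begin{equation}\label{eq:Wpos}
\widetilde W_k(u)\ge(1-c)D_\phi(u,y_k)\ge0,\qquad W_k(u)\ge0\qquad\forall\,u\in U.
\end{equation}
Each $W_k$ differs from $\phi$ by an affine function, and \eqref{eq:sr} shows that $\nabla W_k=\nabla\phi-\xi_k$.

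Let $G_k=\nabla F(x_k)+\nu p_k+N(y_k)+b_k$. Equations \eqref{eq:sy} and \eqref{eq:sd} give $p_k-\xi_{k-1}=-\alpha G_k+\omega\delta_k$. Expanding $W_{k-1}$ at $y_k$ therefore yields
\begin{equation}\label{eq:expand}
W_{k-1}(u)=W_{k-1}(y_k)+\alpha\ip{G_k,y_k-u}+\omega\ip{\delta_k,u-y_k}+D_\phi(u,y_k).
\end{equation}
The numerical dissipation of step $k$ is
$$
R_k:=W_{k-1}(y_k)+D_F(v_{k-1},x_k)\ge0.
$$
Because of the relaxation, it controls the symmetrized divergence.

\begin{lemma}[Symmetrized dissipation]\label{lem:diss}
For every $k\ge1$,
\begin{equation}\label{eq:diss}
cS_{k+1}-R_{k+1}\le2c\,(S_k-\omega S_{k+1}).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:sy} and \eqref{eq:sd},
\begin{align*}
\omega p_{k+1}&=\xi_k-\alpha\bigl(\nabla F(x_{k+1})+N(y_k)+b_{k+1}\bigr)+e_{k+1},\\
\omega(p_k-\delta_k)&=\xi_{k-1}-\alpha\bigl(\nabla F(x_k)+N(y_k)+b_k\bigr).
\end{align*}
Subtract these equations and use $\xi_k-\xi_{k-1}=p_k-\delta_k-\xi_k$, which follows from \eqref{eq:sr}. The value $N(y_k)$ cancels, and
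$$
\omega(p_{k+1}-p_k)=(p_k-\xi_k)-(1+\omega)\delta_k
-\alpha\bigl(\nabla F(x_{k+1})-\nabla F(x_k)\bigr)-\alpha(b_{k+1}-b_k)+e_{k+1}.
$$
Pair this identity with $d=y_{k+1}-y_k$. The left-hand side becomes $\omega S_{k+1}$. We bound the five terms on the right in order.

Since $p_k-\xi_k=\nabla W_k(y_k)$ and $W_k(y_k)\ge0$,
$$
\ip{p_k-\xi_k,d}\le W_k(y_{k+1})-D_\phi(y_{k+1},y_k).
$$
By \eqref{eq:delta} with $u=y_{k+1}$, and because $1+\omega\le2\omega$,
$$
-(1+\omega)\ip{\delta_k,d}\le2c\bigl(S_k+D_\phi(y_{k+1},y_k)\bigr).
$$
Equations \eqref{eq:sx} and \eqref{eq:sr} give $\alpha d=(1+\alpha)(x_{k+1}-x_k)-(x_k-v_k)$. By convexity of $F$ and \eqref{eq:identity},
$$
-\alpha\ip{\nabla F(x_{k+1})-\nabla F(x_k),d}
\le\ip{\nabla F(x_k)-\nabla F(x_{k+1}),v_k-x_k}\le D_F(v_k,x_{k+1}).
$$
The fourth term is nonpositive because $B$ is monotone. Finally, $\ip{e_{k+1},d}\le S_{k+1}/25$ by \eqref{eq:se}.

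Since $2c\le1$, the sum of these bounds gives
$$
\Bigl(\omega-\frac1{25}\Bigr)S_{k+1}\le R_{k+1}+2cS_k.
$$
As $\omega\ge1$, we have $\omega-\frac1{25}-c\ge2c\,\omega$. This proves \eqref{eq:diss}.
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}[Linear convergence]\label{thm:linear}
Let $\nu=1$, and let $\xs$ solve \eqref{eq:general}. Under the assumptions of this section, the scheme \eqref{eq:scheme} with $0<\alpha\le1/(200\beta)$ satisfies
\begin{equation}\label{eq:linear}
E(v_k,y_k)\le3\Bigl(\frac{2+\alpha}{2+2\alpha}\Bigr)^k\bigl(E(y_0,y_0)+S_1\bigr),\qquad k\ge1.
\end{equation}
\end{theorem}

\begin{proof}
Here $\omega=1+\alpha$. Put $\rho=\frac12(1+1/\omega)=\frac{2+\alpha}{2+2\alpha}$, and define
$$
E_k=W_k(\xs)+D_F(v_k,\xs),\qquad
\widetilde E_k=\widetilde W_k(\xs)+D_F(x_k,\xs),\qquad
\mathcal E_k=E_k+cS_k.
$$
Then $E_0=E(y_0,y_0)$, and convexity of $F$ gives $E_k\le\frac12(E_{k-1}+\widetilde E_k)$.

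Monotonicity of $N$ and $B$ implies
$$
\ip{G_k,y_k-\xs}\ge\ip{\nabla F(x_k)-\nabla F(\xs),y_k-\xs}+D_\phi(\xs,y_k).
$$
By \eqref{eq:sx}, $\alpha(y_k-\xs)=\alpha(x_k-\xs)+(x_k-v_{k-1})$. With \eqref{eq:identity}, this gives
$$
\alpha\ip{\nabla F(x_k)-\nabla F(\xs),y_k-\xs}
\ge\omega D_F(x_k,\xs)-D_F(v_{k-1},\xs)+D_F(v_{k-1},x_k).
$$
Insert both estimates in \eqref{eq:expand} with $u=\xs$. We obtain
\begin{equation}\label{eq:onestep}
\omega\widetilde E_k\le E_{k-1}-R_k+cS_k,\qquad k\ge1.
\end{equation}
For $k\ge2$, Lemma~\ref{lem:diss} turns this into $\omega(\widetilde E_k+2cS_k)\le E_{k-1}+2cS_{k-1}$. Since $1/\omega\le\rho$,
$$
\mathcal E_k\le\tfrac12E_{k-1}+\tfrac12\bigl(\widetilde E_k+2cS_k\bigr)
\le\rho E_{k-1}+\frac c\omega S_{k-1}\le\rho\,\mathcal E_{k-1}.
$$
For $k=1$, the bound \eqref{eq:onestep} and $\frac32c\le\frac12\le\rho$ give
$$
\mathcal E_1\le\rho E_0+\tfrac32cS_1\le\rho(E_0+S_1).
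$$
Finally, \eqref{eq:W} and \eqref{eq:Wpos} imply $W_k(\xs)\ge\frac{1-c}2D_\phi(\xs,y_k)$. Hence $\mathcal E_k\ge\frac13E(v_k,y_k)$, and \eqref{eq:linear} follows.
\end{proof}

\begin{theorem}[Merely monotone problems]\label{thm:ergodic}
Let $\nu=0$ and $F=0$. Under the assumptions of this section, let $y_k$ be generated by \eqref{eq:scheme} with $0<\alpha\le1/(200\beta)$, and put $\bar y_k=\frac1k\sum_{j=1}^ky_j$. Then, for every $u$ and every $b\in B(u)$,
\begin{equation}\label{eq:ergodic}
\ip{N(u)+b,\bar y_k-u}\le\frac{2D_\phi(u,y_0)+S_1}{\alpha k}.
\end{equation}
\end{theorem}

\begin{proof}
Here $\omega=1$ and $R_j=W_{j-1}(y_j)$. By \eqref{eq:W} and \eqref{eq:expand},
$$
\alpha\ip{G_j,y_j-u}=2\bigl(W_{j-1}(u)-W_j(u)\bigr)+cS_j-R_j.
$$
Sum over $j=1,\dots,k$. Lemma~\ref{lem:diss} bounds the sum of the terms $cS_j-R_j$ by $3cS_1\le S_1$. Also $W_k(u)\ge0$, and $\ip{G_j,y_j-u}\ge\ip{N(u)+b,y_j-u}$ by monotonicity.
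\end{proof}

\begin{remark}
The term $S_1$ is known after the first step. In Theorem~\ref{thm:ergodic}, suppose that $e_1=0$ and $b_0\in B(y_0)$. Then \eqref{eq:sy} and monotonicity give $S_1/\alpha\le\ip{N(y_0)+b_0,y_0-y_1}$. So this term is bounded by a gap at the starting point.
\end{remark}

\section{Accelerated methods and their optimality}\label{sec:complexity}

We now return to \eqref{eq:problem}. Every operation is reduced to gradients of $f$, values of $N$, and resolvents of $B$.

\subsection{Solving the implicit step}

The tolerance \eqref{eq:se} can be met without a logarithmic overhead.

\begin{lemma}\label{lem:inner}
Let $g$ be $\mu$-strongly convex and $\Lambda$-smooth with $0<\mu\le\Lambda$. Let $B$ be maximal monotone, and let $z_0\in V$. With $\mathcal O(\sqrt{\Lambda/\mu})$ gradients and resolvents, one can compute $y$ and $e\in\nabla g(y)+B(y)$ such that $\|e\|\le\frac\mu{25}\|y-z_0\|$.
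\end{lemma}

\begin{proof}
Let $z^\star$ be the zero of $\nabla g+B$.

\emph{Step 1: reducing the distance.} We use the predictor--corrector scheme of~\cite[Section~6.2]{CLW} with the standard variable weights. Start from $x_0=w_0$. With $\theta_j=2/(j+1)$ and $\gamma_j=j/(2\Lambda)$, set
\begin{align*}
\tilde x_j&=(1-\theta_j)x_{j-1}+\theta_jw_{j-1},\\
w_j&=(I+\gamma_jB)^{-1}\bigl(w_{j-1}-\gamma_j\nabla g(\tilde x_j)\bigr),\\
x_j&=(1-\theta_j)x_{j-1}+\theta_jw_j.
\end{align*}
Put $\hat g=D_g(\cdot,z^\star)$. Smoothness and convexity give
$$
\hat g(x_j)\le(1-\theta_j)\hat g(x_{j-1})+\theta_j\ip{\nabla\hat g(\tilde x_j),w_j-z^\star}+\frac{\Lambda\theta_j^2}2\|w_j-w_{j-1}\|^2.
$$
Monotonicity of $B$ gives
$$
2\gamma_j\ip{\nabla\hat g(\tilde x_j),w_j-z^\star}\le\|w_{j-1}-z^\star\|^2-\|w_j-z^\star\|^2-\|w_j-w_{j-1}\|^2.
$$
Since $\Lambda\theta_j\gamma_j\le1$, the quantity $j(j+1)\hat g(x_j)+2\Lambda\|w_j-z^\star\|^2$ is nonincreasing. By strong convexity,
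\begin{equation}\label{eq:distance}
\|x_j-z^\star\|\le\frac2j\sqrt{\frac\Lambda\mu}\,\|x_0-z^\star\|.
\end{equation}

\emph{Step 2: recursive regularization.} Put $\eta=1/400$, $R=\|z_0-z^\star\|$ and $\sigma_s=4^s\mu$. Let $n\ge0$ be the least integer with $\sigma_n\ge\Lambda$. For $s=0,\dots,n$, define
$$
g_s=g+\sum_{i=1}^s\frac{\sigma_i-\sigma_{i-1}}2\|\cdot-z_i\|^2,
$$
and let $z_s^\star$ be the zero of $\nabla g_s+B$. The function $g_s$ is $\sigma_s$-strongly convex and $(\Lambda+\sigma_s)$-smooth, with $\Lambda+\sigma_s\le5\Lambda$. Starting at $z_s$, use Step~1 to compute $z_{s+1}$ with
$$
\|z_{s+1}-z_s^\star\|\le\eta\|z_s-z_s^\star\|.
$$
By \eqref{eq:distance}, this takes $\mathcal O(\sqrt{\Lambda/\sigma_s})$ steps. The sum over $s$ is $\mathcal O(\sqrt{\Lambda/\mu})$.

For $s\ge1$, the point $z_s^\star$ is the value at $z_s$ of a resolvent of $\nabla g_{s-1}+B$. Firm nonexpansiveness gives $\|z_s-z_s^\star\|\le\|z_s-z_{s-1}^\star\|$. By induction,
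$$
\|z_s-z_s^\star\|\le\eta^sR,\qquad\|z_{s+1}-z_s^\star\|\le\eta^{s+1}R,\qquad\|z_{s+1}-z_s\|\le2\eta^sR.
$$

\emph{Step 3: the residual.} Put $z=z_{n+1}$ and $\ell=2\sigma_n$, so that $g_n$ is $\ell$-smooth. Let
$$
y=(I+B/\ell)^{-1}\bigl(z-\nabla g_n(z)/\ell\bigr).
$$
The map $z\mapsto y$ is nonexpansive and fixes $z_n^\star$. Hence $\|y-z\|\le2\eta^{n+1}R$, and $\|y-z_s\|\le4\eta^sR$ for $1\le s\le n$. The vector
$$
r=\ell(z-y)+\nabla g_n(y)-\nabla g_n(z)
$$
lies in $\nabla g_n(y)+B(y)$ and satisfies $\|r\|\le\ell\|z-y\|\le(4\eta)^{n+1}\mu R$. Thus
$$
e=r-\sum_{s=1}^n(\sigma_s-\sigma_{s-1})(y-z_s)\in\nabla g(y)+B(y),
\qquad
\|e\|\le3\mu R\sum_{s\ge1}(4\eta)^s=\frac{\mu R}{33}.
$$
Strong monotonicity gives $\|y-z^\star\|\le R/33$, so $\|y-z_0\|\ge32R/33$. Therefore $\|e\|\le\frac\mu{32}\|y-z_0\|$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
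Set $\beta=1+\beta_0$ and $\alpha=1/(200\beta)$. Split $f=F+\phi$ with
$$
\phi=\frac1\beta\Bigl(\frac{\mu+\lambda}2\|\cdot\|^2+\tau f\Bigr),
\qquad
F=\Bigl(1-\frac\tau\beta\Bigr)\Bigl(f-\frac\mu2\|\cdot\|^2\Bigr).
$$
The function $F$ is convex and $L$-smooth. The function $\phi$ is $\mu$-strongly convex and $L_\phi$-smooth, where $L_\phi=\mu(1+\beta_1)/\beta\le L$. Since $\beta\nabla^2\phi(x)=\mu I+P(x)$, the operator $N$ is $\beta$-dominated by $\phi$. We run \eqref{eq:scheme} with $\nu=1$ and $U=V$.

\emph{Cost of one step.} Equations \eqref{eq:sx}--\eqref{eq:sy} say that $e_{k+1}\in\nabla g(y_{k+1})+\alpha B(y_{k+1})$, where
$$
g(y)=(1+\alpha)\Bigl[\phi(y)+F\Bigl(\frac{v_k+\alpha y}{1+\alpha}\Bigr)\Bigr]+\ip{\alpha N(y_k)-\xi_k,y}.
$$
This function is $\mu$-strongly convex and $\Lambda$-smooth with $\Lambda=2L_\phi+\alpha^2L$. One gradient of $g$ costs two gradients of $f$. Lemma~\ref{lem:inner}, with $z_0=y_k$ and the operator $\alpha B$, computes a step that satisfies \eqref{eq:se} at cost $\mathcal O(\sqrt{\Lambda/\mu})$.

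\emph{Number of steps.} Put $R=\|y_0-\xs\|$, so that $E(y_0,y_0)\le LR^2$. In the first step, the set $\nabla g(\xs)+\alpha B(\xs)$ contains
$$
\alpha\Bigl(\nabla F\Bigl(\frac{y_0+\alpha\xs}{1+\alpha}\Bigr)-\nabla F(\xs)\Bigr)
+\nabla\phi(\xs)-\nabla\phi(y_0)+\alpha\bigl(N(y_0)-N(\xs)\bigr).
$$
Since $N$ is $\beta L_\phi$-Lipschitz, this vector has norm at most $2LR$. Strong monotonicity and \eqref{eq:se} give
$$
\|y_1-\xs\|\le2\kappa R+\tfrac1{25}\|y_1-y_0\|.
$$
Hence $\|y_1-y_0\|\le4\kappa R$ and $S_1\le16L\kappa^2R^2$. Theorem~\ref{thm:linear} now yields
$$
\|y_k-\xs\|^2\le102\,\kappa^3e^{-\alpha k/3}R^2.
$$
So $\mathcal O(\beta\ln(\kappa/\epsilon))$ steps suffice. This is the stated count for $N$.

\emph{Total cost.} From $\beta_0\le\beta_1\le\kappa\beta_0$ we get $\beta_0+\beta_1\le2\sqrt{\kappa\beta_0\beta_1}$, and thus $(1+\beta_0)(1+\beta_1)\le Q^2$. Therefore
$$
\beta\sqrt{\Lambda/\mu}\le\sqrt{2(1+\beta_0)(1+\beta_1)}+\sqrt\kappa\le3Q.
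$$
This gives the count for gradients and resolvents.
\end{proof}

\subsection{Lower bounds}

Linear problems suffice. Let $A=H+K$ be a real matrix with $H=H^\intercal$ and $K=-K^\intercal$, and take
\begin{equation}\label{eq:linprob}
f(x)=\tfrac12\ip{Hx,x}-\ip{r,x},\qquad N(x)=Kx,\qquad B=0,\qquad y_0=0.
\end{equation}
The numerical range $\mathsf W(A)$ is the set of values $z^*Az$ over complex unit vectors $z$. For $z=u+\mathrm iv$,
$$
z^*Az=\ip{Hu,u}+\ip{Hv,v}+2\mathrm i\ip{u,Kv}.
$$
By the equivalence of \eqref{eq:dom} and \eqref{eq:dom2}, the bounds $\mu I\preceq H\preceq LI$ and \eqref{eq:hyp} hold exactly when $\mathsf W(A)$ lies in the trapezoid
\begin{equation}\label{eq:trapezoid}
\{s+\mathrm it:\ \mu\le s\le L,\ |t|\le\lambda+\tau s\}.
\end{equation}

For $0<m\le m'$ and $h\ge0$, let $\mathsf E(m,m',h)$ be the filled ellipse with horizontal axis $[m,m']$ and vertical semiaxis $h$. It is the convex hull of the points $m\cos^2\theta+m'\sin^2\theta+2\mathrm ih\sin\theta\cos\theta$. Hence it lies below the graph of an affine function $\ell$ if and only if
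\begin{equation}\label{eq:tangent}
\begin{pmatrix}\ell(m)&-h\\-h&\ell(m')\end{pmatrix}\succeq0.
\end{equation}
If it also touches the graph, this matrix is singular, so that $\ell(m)\ell(m')=h^2$.

\begin{lemma}\label{lem:lower}
Let $\Gamma=\max\{\frac12\sqrt{m'/m-1},\ h/m\}>0$ and $0<\epsilon\le1/2$. Consider a randomized method that is given $r$ and makes at most $k$ queries $w\mapsto(Hw,Kw)$. Suppose that it finds an $\epsilon$-solution with probability at least $1/2$ for every problem \eqref{eq:linprob} with $\mathsf W(A)\subseteq\mathsf E(m,m',h)$. Then $k+1\ge\Gamma\ln\frac1{2\epsilon}$.
\end{lemma}

\begin{proof}
\emph{A tridiagonal matrix.} Put $a=(m'-m)/4$. Let $J\in\R^{n\times n}$ have diagonal $m+2a$, superdiagonal $-a+h/2$ and subdiagonal $-a-h/2$. For a unit vector $z$, the number $\zeta=\sum_i\bar z_iz_{i+1}$ satisfies $|\zeta|\le1$, and
$$
z^*Jz=m+2a-2a\operatorname{Re}\zeta+\mathrm ih\operatorname{Im}\zeta.
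$$
Thus $\mathsf W(J)\subseteq\mathsf E(m,m',h)$ and $\|J^{-1}\|\le1/m$.

Let $\gamma>0$ solve $m=2a(\cosh\gamma-1)+h\sinh\gamma$. Then $m\ge a\gamma^2+h\gamma$, so $\gamma\le1/\Gamma$. Let $\mathbf e_i$ denote the coordinate vectors. The vector with entries $u_i=e^{-\gamma(i-1)}$ satisfies
$$
Ju=r_0\mathbf e_1+(a-h/2)e^{-\gamma n}\mathbf e_n,\qquad r_0=(a+h/2)e^\gamma>0.
$$
So $u^\star=r_0J^{-1}\mathbf e_1$ satisfies $\|u^\star-u\|\to0$ as $n\to\infty$. Fix $n>k+1$ so large that
\begin{equation}\label{eq:tail}
\sum_{i>k+1}|u_i^\star|^2\ge\tfrac12e^{-2\gamma(k+1)}\|u^\star\|^2.
\end{equation}

\emph{A random rotation.} Fix a unit vector $v\in\R^M$, and let $O$ be a Haar-distributed orthogonal map of $\R^n\otimes\R^M$. Take
$$
A=O(J\otimes I)O^\intercal,\qquad r=r_0\,O(\mathbf e_1\otimes v),\qquad\xs=O(u^\star\otimes v).
$$
Then $\mathsf W(A)\subseteq\mathsf E(m,m',h)$. Fix the random seed of the method, and assume that it makes exactly $k$ queries. We reveal $O$ on a growing subspace
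$$
\mathcal S=\R^n\otimes\mathcal F+\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_j\}\otimes v,
$$
starting from $\mathcal F=\{0\}$ and $j=1$. This initial information determines $r$.

At a query $w$, reveal the component $g=\sum_i\mathbf e_i\otimes g_i$ of $O^\intercal w$ in $\mathcal S^\perp$, and add $g_1,\dots,g_n$ to $\mathcal F$. Now $O^\intercal w\in\mathcal S$. Then increase $j$ by one and reveal $O$ on the new $\mathcal S$. Since $J$ is tridiagonal, the revealed data determine $Aw$ and $A^\intercal w$, and hence the next query. Treat the output $\hat x$ as one more query, but do not increase $j$. At the end, $j=k+1$ and $O^\intercal\hat x\in\mathcal S$. With $\Pi$ the orthogonal projection onto $\mathcal F$, we obtain
\begin{equation}\label{eq:hidden}
\|\hat x-\xs\|^2\ge\bigl(1-\|\Pi v\|^2\bigr)\sum_{i>k+1}|u_i^\star|^2.
\end{equation}

Every disclosure is a value of $O$ or $O^\intercal$ at a vector determined by earlier disclosures. By invariance of Haar measure, before each query the restriction of $O$ to $\mathcal S^\perp$ is conditionally a uniformly distributed isometry onto $(O\mathcal S)^\perp$. So $g$ is spherically distributed in $\mathcal S^\perp$. Up to a common factor, its blocks $g_i$ are independent standard Gaussian vectors. They lie in $(\mathcal F+\R v)^\perp$ for $i\le j$ and in $\mathcal F^\perp$ for $i>j$.

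Add the blocks to $\mathcal F$ in order. Those with $i\le j$ do not change $\Pi v$. If $g\ne0$, each of the others adds a uniformly distributed direction in the orthogonal complement of the current $\mathcal F$. At most $n(k+1)$ directions are added in all. Therefore
$$
\mathbb E\|\Pi v\|^2\le\frac{n(k+1)}{M-n(k+1)}.
$$
For large $M$, we have $\|\Pi v\|^2<1/2$ with probability greater than $1/2$. By \eqref{eq:tail} and \eqref{eq:hidden}, in that event
$$
\|\hat x-\xs\|>\tfrac12e^{-\gamma(k+1)}\|\xs\|.
$$
Average over the seed. By Fubini's theorem, there is a fixed $O$ for which this inequality holds with probability greater than $1/2$. The assumption on the method forces $\frac12e^{-\gamma(k+1)}\le\epsilon$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Given $r$, one query of Lemma~\ref{lem:lower} determines $f$, $\nabla f$ and $N$ at the query point.

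By \eqref{eq:tangent}, the ellipse $\mathsf E(\mu,L,\mu\sqrt{\beta_0\beta_1})$ lies in the trapezoid \eqref{eq:trapezoid}. For this ellipse, $\Gamma=\max\{\frac12\sqrt{\kappa-1},\sqrt{\beta_0\beta_1}\}$. Since $\kappa\ge2$, we have $Q\le(2\sqrt2+1)\Gamma\le4\Gamma$. This gives the first bound.

For the second, we may assume that $\beta_0>0$. The vertical segment $\mathsf E(\mu,\mu,\mu\beta_0)$ lies in \eqref{eq:trapezoid} and has $\Gamma=\beta_0$. Here $H=\mu I$, so $f$ is known and only the evaluations of $N$ are queries.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Gradient and skew-symmetric operators}

Let $N=K$ be linear and skew-symmetric, as in~\cite{CW} and~\cite[Section~7]{CLW}. Then our assumptions say that every Jacobian $\nabla^2f(x)+K$ has its numerical range in the trapezoid \eqref{eq:trapezoid}. One might hope to gain from a finer enclosure. The next result shows that, at high accuracy, the gain over the best trapezoid is at most an absolute factor.

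\begin{corollary}\label{cor:range}
Let $\Omega\subset\mathbb C$ be compact, convex and symmetric about the real axis. Suppose that its projection on that axis is $[\mu,L]$, with $\mu>0$ and $\kappa\ge8$. Let $h$ be the largest number with $\mathsf E(2\mu,L/2,h)\subseteq\Omega$. Consider \eqref{eq:problem} with $N=K$ and $\mathsf W(\nabla^2f(x)+K)\subseteq\Omega$ for all $x$. For $0<\epsilon\le1/2$, an $\epsilon$-solution can be computed with
$$
\mathcal O\Bigl(\bigl(\sqrt\kappa+h/\mu\bigr)\ln\frac\kappa\epsilon\Bigr)
$$
gradients, products with $K$, and resolvents. In the sense of Theorem~\ref{thm:main}(ii), at least $\frac18(\sqrt\kappa+h/\mu)\ln\frac1{2\epsilon}-1$ gradients and products in total are needed, already for quadratic $f$.
\end{corollary}

\begin{proof}
For $\mathsf E(2\mu,L/2,h)$ we have $\Gamma\ge\max\{\sqrt{\kappa/32},h/(2\mu)\}$. Lemma~\ref{lem:lower} gives the lower bound.

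Write $\Omega=\{s+\mathrm it:\mu\le s\le L,\ |t|\le w(s)\}$ with $w$ concave and nonnegative. By Theorem~\ref{thm:main}(i), it suffices to find $\lambda,\tau\ge0$ with
$$
w(s)\le\lambda+\tau s\quad\text{on }[\mu,L],\qquad(\lambda+\tau\mu)(\lambda+\tau L)\le4h^2.
$$
If $w\equiv0$, take $\lambda=\tau=0$. Otherwise $w$ is positive and continuous on $[2\mu,L/2]$. By maximality of $h$, the ellipse touches the graph of $w$. Let $\ell\ge w$ be an affine function that supports $w$ at the point of contact. Then $\ell\ge0$ on $[\mu,L]$, and $\ell(2\mu)\ell(L/2)=h^2$ by \eqref{eq:tangent}.

If $\ell$ has nonnegative slope, let $\tau$ be this slope and put $\lambda=\ell(\mu)$. Then $\ell(s)\le\lambda+\tau s$ and $\lambda+\tau\mu=\ell(2\mu)$. Since $\kappa\ge8$, we also have $\lambda+\tau L\le\frac83\ell(L/2)$.

If the slope is negative, put $\tau=0$ and $\lambda=\ell(\mu)$. Then
$$
\lambda\le\ell(0)=2\ell(L/2)-\ell(L)\le2\ell(L/2)\le2h.
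$$
In both cases the required bounds hold.
\end{proof}

\subsection{Saddle-point problems with nonlinear coupling}

Consider
$$
\min_u\max_p\ f^u(u)+G(u,p)-f^p(p),
$$
where $G\in\mathcal C^2$ is convex in $u$ and concave in $p$. Suppose that $f(u,p)=f^u(u)+f^p(p)$ is of class $\mathcal C^2$ with $\mu I\preceq\nabla^2f\preceq LI$. The optimality system is \eqref{eq:problem} with $N=(\nabla_uG,-\nabla_pG)$ and $B=0$.

We have $N'=\operatorname{diag}(I,-I)\nabla^2G$, and the sign change is an isometry of every block diagonal metric. So \eqref{eq:hyp} with $\lambda=0$ is the condition
$$
-\tau\nabla^2f(u,p)\preceq\nabla^2G(u,p)\preceq\tau\nabla^2f(u,p).
$$
Theorem~\ref{thm:main} then uses $\mathcal O((1+\tau)\ln(\kappa/\epsilon))$ gradients of $G$ and $\mathcal O((1+\tau)\sqrt\kappa\ln(\kappa/\epsilon))$ gradients of $f$. With equal strong convexity constants, the bound of~\cite{Pod} contains the term $\sup\|\nabla^2_{up}G\|/\mu$, which can equal $\tau\kappa$ here. That bound is optimal on the larger class defined by Lipschitz constants alone, so the two results are consistent.

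\subsection{Nonlinear diffusion with a nonpotential flux}

For $z\in\R^2$, let $z^\perp$ be its rotation by $\pi/2$. Consider the minimal surface density and a flux with a transverse component:
$$
a(z)=\sqrt{1+|z|^2},\qquad n(z)=\nabla a(z)+\frac{z^\perp}{1+|z|^2}.
$$
In the radial and tangential frame, $\nabla^2a=\operatorname{diag}(a^{-3},a^{-1})$ and
$$
(\nabla^2a)^{-1/2}\,n'\,(\nabla^2a)^{-1/2}=
\begin{pmatrix}1&-1\\[2pt]\frac{1-|z|^2}{1+|z|^2}&1\end{pmatrix}.
$$
This matrix has a positive definite symmetric part and norm at most $2$. So $n$ is monotone and $2$-dominated by $a$.

Let $C_i:V\to\R^2$ be finitely many bounded linear maps, such as scaled gradients on the elements of a mesh. For $\delta>0$, set
$$
f(x)=\frac\mu2\|x\|^2-\ip{r,x}+\delta\sum_ia(C_ix/\delta),\qquad
N(x)=\sum_iC_i^\intercal n(C_ix/\delta).
$$
Summing \eqref{eq:dom2} over $i$ gives \eqref{eq:hyp} with $\lambda=0$ and $\tau=2$, for every mesh and every $\delta$. Hence $\mathcal O(\sqrt\kappa\ln(\kappa/\epsilon))$ gradients and $\mathcal O(\ln(\kappa/\epsilon))$ evaluations of $N$ suffice. Here $L_N\ge\|\sum_iC_i^\intercal C_i\|/\delta=L-\mu$, so \eqref{eq:known} gives no acceleration.

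\subsection{Monotone problems in entropy geometry}

Let $U$ be the relative interior of the probability simplex in $\R^n$. Take $\phi(x)=\sum_ix_i\ln x_i$, and let $B(x)$ be the line spanned by $(1,\dots,1)$ for $x\in U$. Suppose that $N$ is of class $\mathcal C^1$ on the open orthant, is monotone on $U$, and satisfies
$$
\sum_jx_j|\partial_jN_i(x)|\le\beta,\qquad\sum_jx_j|\partial_iN_j(x)|\le\beta
\qquad\forall\,x\in U,\quad1\le i\le n.
$$
These bounds allow $N'$ to be unbounded near the boundary. By the Cauchy--Schwarz inequality,
$$
|\ip{N'(x)u,v}|^2\le
\Bigl(\sum_{i,j}|\partial_jN_i|\,x_i\frac{u_j^2}{x_j}\Bigr)
\Bigl(\sum_{i,j}|\partial_jN_i|\,x_j\frac{v_i^2}{x_i}\Bigr)
\le\beta^2\|u\|_x^2\|v\|_x^2.
$$
Let $y_0$ be the uniform distribution and $\alpha=1/(200\beta)$. With $\nu=0$, $F=0$ and exact steps, the scheme \eqref{eq:scheme} is the componentwise update
$$
y_{k+1}\propto\exp\Bigl(-\frac\alpha2\sum_{j=1}^kN(y_j)-\alpha N(y_k)\Bigr).
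$$
Theorem~\ref{thm:ergodic} and the remark after it give
$$
\sup_{u\in U}\ip{N(u),\bar y_k-u}\le\frac{400\beta\ln n+\max_iN_i(y_0)-\min_iN_i(y_0)}k.
$$

\section{Conclusion}

An explicitly evaluated monotone operator can be as large as the gradient without destroying acceleration, provided that its Jacobian is dominated pointwise by the Hessian. The three-point inequality makes this local condition usable in a discrete Lyapunov estimate, and relaxation supplies the dissipation that the inequality needs. At high accuracy, the total work has the optimal order in all four parameters $\mu,L,\lambda,\tau$.

Three questions remain. We do not know whether $\ln(\kappa/\epsilon)$ can be replaced by $\ln(1/\epsilon)$ in Theorem~\ref{thm:main}. The best constant in \eqref{eq:three} is unknown, and it governs the admissible step size. Finally, a single-loop method that does not need the four parameters in advance would be preferable in computations.

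\end{document}
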